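\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Scal}{\mathcal S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Winning Candidate Proves the Finite-Library Decision Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing among finitely many predictions of a hidden target requires only partial knowledge of that target. Liang and Liu proved that, under squared Hilbert loss, a linear observation determines the loss gaps, the pairwise preferences, the ranking or the winner exactly when its kernel is orthogonal to all candidate differences. We give a simpler proof of the full theorem. The candidate that wins at the origin must win on the whole kernel, and a linear functional that is bounded below on a subspace vanishes there. This one step replaces both constructions of the original necessity proof and does not use finiteness of the library. A local form of the step also characterizes recovery of the winner on connected open sets of targets.
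\end{abstract}

\section{Introduction}

Scientific workflows based on neural operators often produce several predictions for one physical input. The reference solution that would rank them is usually too expensive to compute. It is therefore natural to ask which measurements of the reference suffice to make the choice.

Liang and Liu answered this question for linear measurements and squared Hilbert loss \cite[Theorem~1]{LL}. Their main theorem says that the component of the target in the span of the candidate differences is both sufficient and necessary. Sufficiency follows by expanding a square. For necessity they give two constructions. The first perturbs the midpoint of a suitable pair of candidates and handles gaps, pair labels and orderings. The second handles the winner: it sends the target far along an unobserved line in both directions and locates the minimizers in two disjoint extremal sets.

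Closely related results are known in linear programming. Bennouna, Bennouna, Amin and Ozdaglar characterized the linear queries of an unknown cost vector that determine an optimal solution \cite{BBAO25,BBAO26}. For unrestricted costs they show that insufficient queries allow unbounded regret, using a spanning lemma for the feasible directions of a polytope \cite[Proposition~4]{BBAO25}. They also show that it is enough for the optimal set to be constant on one fibre of the observation \cite[Proposition~3]{BBAO26}. Ye, Amin and Ozdaglar study decisions that stay optimal on a fibre under the name pointwise sufficiency \cite{YAO}. The idea of examining one fibre is thus present in this earlier work. The linear-algebra step used below is also classical: it is the reason that a nonempty polyhedron $\{x:Ax\leq b\}$ has lineality space $\ker A$ \cite[Section~8.2]{Sch}.

Our contribution is to observe that this step, applied to a single winning candidate, gives all four necessity statements of Liang and Liu at once. The resulting proof needs one identity and one inequality, and it invokes none of the results just cited.

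\section{Results}

We first state and prove the theorem. Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:compare} compares it with the original, and Section~\ref{sec:local} extends it to restricted targets.

\subsection{The winner at the origin forces the kernel condition}
\label{sec:main}

Let $\Hcal$ be a real Hilbert space with candidates $y_1,\ldots,y_N\in\Hcal$, not necessarily distinct. For a target $t\in\Hcal$, the losses and gaps are
\[
  R_i(t)=\norm{t-y_i}^2,\qquad G_{ij}(t)=R_j(t)-R_i(t).
\]
Since $R_i(t+h)=R_i(t)+2\ip{h}{t-y_i}+\norm h^2$, we have the gap identity used in \cite{LL},
\begin{equation}
  G_{ij}(t+h)=G_{ij}(t)+2\ip{h}{y_i-y_j}.
  \label{eq:gap}
\end{equation}
Let $\Dcal$ be the span of the differences $y_i-y_j$, and let $P_{\Dcal}$ be the orthogonal projection onto it. For any fixed $k$, the $N-1$ vectors $y_k-y_j$ with $j\neq k$ already span $\Dcal$.

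A \emph{tie rule} $\tau$ picks one element from each nonempty set of indices. The \emph{winner} at $t$ is $\iota_\tau(t)=\tau(\arg\min_iR_i(t))$. An observation $T$ \emph{determines} a function $F$ of the target if $Tt=Tt'$ implies $F(t)=F(t')$.

\begin{theorem}[Decision quotient and minimal observation; Liang and Liu]
\label{thm:main}
Let $T:\Hcal\to W$ be a linear map into a real vector space, and fix any tie rule $\tau$. The following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
  \item $\ker T\subseteq\Dcal^\perp$;
  \item $T$ determines all gaps $G_{ij}$;
  \item $T$ determines all pair labels $\operatorname{sgn}G_{ij}\in\{-1,0,1\}$;
  \item $T$ determines the weak ordering of the candidates by loss;
  \item $T$ determines the winner $\iota_\tau$.
\end{enumerate}
These conditions hold for $T=P_{\Dcal}$, and $\dim\Dcal\leq N-1$. Whenever they hold, $\dim W\geq\dim\Dcal$.
\end{theorem}

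\begin{proof}
Equation~\eqref{eq:gap} gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e) hold because each object is a function of the preceding one.

Assume (e) and let $k=\iota_\tau(0)$. Then $k$ also wins at every $h\in\ker T$, so for each $j$,
\begin{equation}
  0\leq G_{kj}(h)=G_{kj}(0)+2\ip{h}{y_k-y_j}
  \qquad\text{for all }h\in\ker T.
  \label{eq:key}
\end{equation}
The linear functional $h\mapsto\ip{h}{y_k-y_j}$ maps $\ker T$ onto either $\{0\}$ or $\mathbb R$, and \eqref{eq:key} excludes $\mathbb R$. The vectors $y_k-y_j$ span $\Dcal$, so (a) follows.

Finally, $\ker P_{\Dcal}=\Dcal^\perp$, the space $\Dcal$ has $N-1$ generators, and (a) makes $T$ injective on $\Dcal$.
\end{proof}

Geometrically, (e) places the subspace $\ker T$ inside one Voronoi cell. That cell lies on one side of the bisector between its own candidate and each distinct competitor. A subspace that never crosses these bisectors is parallel to all of them.

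\subsection{Necessity requires neither extremal candidates nor a finite library}
\label{sec:compare}

The proof makes two savings. The first is logical. The winner is the least informative of the four objects, so arranging the conditions in a cycle makes the midpoint construction unnecessary.

The second saving replaces the argument for the winner itself. In \cite{LL}, one takes $h\in\ker T\setminus\Dcal^\perp$ and forms the sets of candidates that maximize and minimize $\ip{h}{y_i}$. These sets are disjoint. One then shows that every minimizer of
\[
  R_i(\alpha h)=\alpha^2\norm h^2-2\alpha\ip{h}{y_i}+\norm{y_i}^2
\]
lies in the first set for large positive $\alpha$ and in the second for large negative $\alpha$. This requires differences in the linear term to dominate differences in the constant term simultaneously over the library. Inequality~\eqref{eq:key} treats each competitor separately and never has to locate a new winner.

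Infinite libraries show that the two arguments differ in substance. Take as candidates the points of the unit circle centred at $(0,2)$ in $\mathbb R^2$, and let $h=(1,0)$. The candidate nearest to $\alpha h$ is
\[
  (0,2)+\frac{(\alpha,-2)}{\sqrt{\alpha^2+4}},
\]
which is never one of the extremal candidates $(\pm1,2)$. The intermediate claim of the original proof thus depends on finiteness. Our proof of the equivalence of (a)--(e) applies word for word to any library in which every target has a nearest candidate, and in particular to every nonempty compact library.

\subsection{A local form of the inequality handles restricted targets}
\label{sec:local}

Physical targets may occupy only part of $\Hcal$. For such sets, the supplement of \cite{LL} obtains necessity under an exposure hypothesis, which assumes that each relevant direction changes the decision somewhere in the set. For connected open sets, a local version of \eqref{eq:key} gives an exact criterion without that hypothesis.

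We return to a finite library. Let $V\subseteq\Hcal$ be a subspace and let $\Scal\subseteq z_0+V$ be nonempty. Write $I$ for the set of indices that minimize the loss at some point of $\Scal$, and put $\Dcal_{\Scal}=\operatorname{span}\{y_i-y_j:i,j\in I\}$.

\begin{proposition}[Winner recovery on connected open sets]
\label{prop:local}
Suppose that $\Scal$ is connected and relatively open in $z_0+V$. A linear map $T$ determines $\iota_\tau$ on $\Scal$ if and only if $V\cap\ker T\subseteq\Dcal_{\Scal}^\perp$.
\end{proposition}

\begin{proof}
Suppose that the inclusion holds. By \eqref{eq:gap}, two targets in $\Scal$ with the same observation have the same gaps among the indices in $I$. All their minimizers lie in $I$, so they have the same minimizer set and the same winner.

Conversely, suppose that $T$ determines $\iota_\tau$ on $\Scal$, and fix $h\in V\cap\ker T$. Let $t\in\Scal$, let $k=\iota_\tau(t)$, and let $j$ be any minimizer at $t$. For small $\alpha$ of either sign, $t+\alpha h$ lies in $\Scal$ and has winner $k$. Hence
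\[
  0\leq G_{kj}(t+\alpha h)=2\alpha\ip{h}{y_k-y_j}.
\]
It follows that $\ip{h}{y_j}$ has a common value $\varphi(t)$ over all minimizers $j$ at $t$. There are finitely many losses and they are continuous, so every minimizer at a target sufficiently near $t$ is also a minimizer at $t$. Thus $\varphi$ is locally constant, and therefore constant on $\Scal$. This says that $h\perp\Dcal_{\Scal}$.
\end{proof}

Every candidate is optimal at its own location. Condition (a) is therefore already necessary when the winner is required only on an open ball containing the library.

Proposition~\ref{prop:local} is a nearest-candidate counterpart of the characterization for open convex cost sets in \cite[Proposition~1 and Corollary~1]{BBAO25}. Perturbation at a tie appears both there and in \cite{LL}. Here the locally constant function $\varphi$ takes the place of the chain of neighbouring optimal vertices in \cite{BBAO25}, and convexity is not needed.

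\section{Discussion}

The original proof is already short and elementary, so the simplification is one of structure more than of page count. Two constructions of indistinguishable targets are replaced by one inequality for one candidate. The inequality also explains why finding the winner needs as much linear information as finding every gap: the winner is compared with all its competitors, and those $N-1$ comparisons span $\Dcal$.

This note concerns only the information needed for a decision. The physics-response identities, the reaction--diffusion certificate and the experiments of \cite{LL} address the separate problem of estimating that information, and we do not revisit them.

\section{Methods}

\subsection*{Correspondence with the original statement}

We omit the subscript $M$ that \cite{LL} attaches to the inner product. The theorem there assumes that $W$ is normed and $T$ is bounded, and it states the dimension bound for finite-dimensional $W$. Theorem~\ref{thm:main} includes this case. Our definition of ``determines'' is equivalent to the existence of a decoder $f$ on the range of $T$ with $F=f\circ T$, with no regularity imposed on $f$.

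\subsection*{Ties and degenerate libraries}

The implication (d)$\Rightarrow$(e) uses that $\tau$ depends only on the minimizer set. The implication (e)$\Rightarrow$(a) uses only that the selected index is a minimizer. Because \eqref{eq:key} is not strict, ties at the origin and repeated candidates need no separate treatment. The cases $N=1$ and $\ker T=\{0\}$ are covered as written.

\end{document}
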